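# The Price of All-Subset Diversity in Activation Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPREAD method diversifies $N$ reasoning paths by moving each hidden activation within a ball, with the aim of making every subset of the activations span a large volume. We study how well any steering method can meet this aim when the hidden dimension is at least $2N$. Each subset is compared with the largest squared volume it could reach if the steering served that subset alone. Using simplicial boundary matrices, we construct instances on which every steering loses a factor arbitrarily close to $2^{1-\delta}$ per path on some subset containing at least a $\delta$ fraction of the paths. Conversely, we construct one steering that loses at most $2^{1-c|S|/N}$ per path on every subset $S$, where $c>0$ is a small absolute constant. The optimal loss is therefore $2-\Theta(\delta)$, and the best constant valid for all subsets and batch sizes is exactly $2$. Every local optimum of SPREAD guarantees this constant when all radii are at least $1$. For each radius below $1/2$, its global optimum can give the full batch zero volume.

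## 1 Introduction

Best-of-$N$ sampling is useful only if the sampled paths differ. To separate them, Khanh et al. (2025) proposed SPREAD, which adds a steering vector $v_i$ with $\|v_i\|_2^2\le\alpha_i$ to the activation $h_i\in\mathbb R^p$ of each path. Their design principle is that every subset of paths should be diverse. They implement it by maximizing the sum, over all subsets, of the squared volumes spanned by the steered activations. This sum is a single determinant, and they prove that the limit points of Riemannian block coordinate descent are stationary.

A large sum need not make each term large. Moreover, two overlapping subsets may need a shared activation to move in opposite directions. It is therefore unclear whether SPREAD follows its design principle, and whether another objective or more computation could do better.

We answer both questions in the worst case. Our lower bounds concern all feasible steering vectors, so they apply to methods that see the whole batch and have unlimited running time. Throughout, we assume $p\ge 2N$. This covers the setting of Khanh et al., whose models have $p=1536$. Our statements concern activation volumes, and we make no claim about answer accuracy.

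**Contributions.** Our results are the following.

- We prove that no steering can guarantee a loss below $2^{1-\delta}$ per path on all subsets of at least $\delta N$ paths. A second construction forces a loss of $2-O(N^{-1/11})$ on some subset, and a loss above $1.58$ already for $N=8$.
- We construct a steering with loss at most $2^{1-c|S|/N}$ on all subsets $S$ simultaneously. Thus the linear dependence on $\delta$ in the lower bound is correct. Our value $c=10^{-4}$ is not optimized.
- We show that local optima of SPREAD achieve the optimal universal constant $2$ when all $\alpha_i\ge1$. We also show that $1/4$ is the sharp threshold on the $\alpha_i$ for guaranteeing positive volume to every subset.

Section 2 discusses earlier work, and Section 3 defines the price of all-subset diversity. Section 4 gives the lower and upper bounds, and Section 5 applies them to SPREAD.

**Notations.** We write $H=[h_1,\dots,h_N]$, $V=[v_1,\dots,v_N]$, $X=H+V$ and $K=H^\top H$. For $S\subseteq[N]$, a subscript $S$ selects columns of a $p\times N$ matrix and a principal submatrix of an $N\times N$ matrix. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $[x]_+=\max\{x,0\}$. A steering $V$ is *feasible* if $\|v_i\|_2^2\le\alpha_i$ for all $i$. The product of spheres on which all these constraints bind is $\mathcal M$. The proofs are in the appendix.

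## 2 Literature Review

**Volume-based diversity.** Following SPREAD, Zhu et al. (2026) maximize the volume of the full batch over mutually orthogonal steering vectors. Their initialization is the orthogonal steering that we use as a baseline. Lee et al. (2026) use a log-determinant objective for diffusion sampling. These works optimize one score for the whole batch. We know of no earlier bounds on how closely one steering can approach the optima of all subsets.

**Volume-respecting embeddings.** Feige (2000) introduced the idea of comparing each subset with its own largest possible volume and normalizing per point. See also Rao (1999) and Abraham et al. (2014). There the feasible maps are contractions of a metric space. We adapt this criterion to bounded displacements of given vectors.

**Techniques.** The boundary matrices in our first construction are those used by Kalai (1983) to count simplicial trees. Our second construction uses a monomial-splitting idea from simultaneous-message protocols and private information retrieval (Babai et al. 2003; Beimel, Ishai, and Kushilevitz 2005). The weights in our upper bound are those of a regularized scatter estimator (Ollila and Tyler 2014). Related reweightings were used to cap leverage scores (Cohen et al. 2015) and to find crowded subspaces (Hardt and Moitra 2013). Our analysis of SPREAD starts from the standard second-order argument for rank-deficient factorizations (Journée et al. 2010).

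## 3 All-Subset Diversity as a Minimax Problem

An *instance* consists of $H\in\mathbb R^{p\times N}$ with $p\ge2N$ and magnitudes $\alpha_1,\dots,\alpha_N>0$.

**Definition 1 (Distortion).** For a nonempty $S\subseteq[N]$, let $D_S(V)=\det(X_S^\top X_S)$ be its squared volume, and let $D_S^\star$ be the maximum of $D_S$ over feasible steerings. The distortion of $V$ on $S$ is
$$
\rho_S(V)=\big(D_S^\star/D_S(V)\big)^{1/|S|}\in[1,\infty].
$$

**Definition 2 (Price).** For $\delta\in(0,1]$, let
$$
\gamma(\delta)=\sup_{\text{instances}}\ \inf_{V\text{ feasible}}\ \max_{|S|\ge\delta N}\rho_S(V).
$$
Let $\gamma_N$ be the same quantity with the batch size $N$ fixed and the maximum taken over all nonempty $S$.

**Normalization.** Multiplying $h_i$, $v_i$ and $\sqrt{\alpha_i}$ by the same positive number changes no distortion. We therefore take $\alpha_i=1$ until Section 5. Conversely, suppose $\alpha_i=1$ and $h_i\ne0$. Rescaling path $i$ by $C\|h_i\|_2/p$ produces an instance that obeys the rule $\alpha_i=C\|h_i\|_2/p$ of Khanh et al. Hence the lower bounds of Section 4 also hold under that rule, for every $C>0$.

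Let $s_1,\dots,s_{|S|}$ be the singular values of $H_S$. Define the *defect*
$$
\Phi_S=\sum_j\min\{(s_j-1)^2,\,1\}.
$$

**Proposition 3 (Benchmark bound).** For every nonempty $S$,
$$
D_S^\star\le 2^{|S|}\,e^{-\Phi_S/30}\det(I+K_S).
$$

Since $p\ge2N$, there is a matrix $F\in\mathbb R^{p\times N}$ with $F^\top F=I$ and $F^\top H=0$. The *orthogonal steering* $V=F$ gives $X^\top X=I+K$, so its distortion is at most $2$ on every subset. This steering uses nothing about $H$ except its column space. The next section determines how much can be gained by using the rest.

## 4 Bounds on the Price

### 4.1 A Barrier for Large Subsets

By Proposition 3, a subset can force distortion near $2$ only if most of its singular values are near $1$. We need many such subsets, arranged so that they pull each shared activation in many different directions.

Fix $2\le r\le m-1$. Index the paths by the $r$-element subsets $x=\{x_1<\dots<x_r\}$ of $[m]$, so that $N=\binom mr$. Set
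$$
h_x=\sqrt{\frac{m-1}{m-r}}\ \sum_{t=1}^r(-1)^{t-1}e_{x\setminus\{x_t\}}, \tag{1}
$$
where the vectors $e_y$, for $|y|=r-1$, are orthonormal in a space of any sufficiently large dimension. The *star* $S_j=\{x:j\in x\}$ contains an $r/m$ fraction of the paths.

**Theorem 4 (Simplicial barrier).** On instance (1), every feasible $V$ has a star $S_j$ with
$$
\rho_{S_j}(V)\ge\frac{2^{1-r/m}}{(1+r^{-1/2})^2}.
$$
Consequently, $\gamma(\delta)\ge2^{1-\delta}$ for all $\delta\in(0,1]$.

### 4.2 A Barrier for Small Batches

Theorem 4 needs large batches. Our second construction places paths on the edges of a graph. The two endpoints of each edge pull its activation in exactly opposite directions.

**Theorem 5 (Finite-batch barrier).** Let $d\le m$ be positive integers with $d$ odd. Put $n=\binom md$ and $q=\sum_{0\le t<d/2}\binom mt$. Then
$$
\gamma_N\ge2^{n/(n+q)}\qquad\text{for all }N\ge2^m(q+n/2).
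$$
The bound is witnessed by subsets of size $n+q$. In particular, $\gamma_N\ge2-O(N^{-1/11})$.

**Example 6 (Small batches).** Taking $d=1$ and $m=2,3$ gives $\gamma_8\ge2^{2/3}>1.58$ and $\gamma_{20}\ge2^{3/4}>1.68$. Thus, for every $\varepsilon>0$, there are eight activations such that every steering leaves some triple with at most $1/4+\varepsilon$ times its attainable squared volume.

### 4.3 A Steering of Matching Order

To improve on the constant $2$, we must enlarge every large subset of small defect without harming the other subsets too much. Algorithm 1 does so without enumerating subsets. At scale $\theta$, the matrix $B_\theta$ suppresses dominant directions, subject to $\operatorname{tr}(I-B_\theta)\le\theta N$. Activations that become short after this suppression are pushed outward.

> **Algorithm 1: Multiscale reweighted steering**
>
> **Require:** $H$ with unit radii, and $F$ with $F^\top F=I$, $F^\top H=0$.
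>
> 1. Let $\Theta=\{2^{-l}:1\le l\le\lceil\log_2(3N)\rceil\}$.
> 2. For each $\theta\in\Theta$, find $W_\theta=\operatorname{diag}(w_1,\dots,w_N)$ with $w_i\in(0,1]$ and
> $$B_\theta=(I+\theta HW_\theta H^\top)^{-1},\qquad w_i=\frac1{1+h_i^\top B_\theta h_i}. \tag{2}$$
> 3. Set $Y=\frac1{500}\sum_{\theta\in\Theta}\theta\,B_\theta HW_\theta$.
> 4. **Return** $V=Y+F(I-Y^\top Y)^{1/2}$.

The update of $w$ defined by (2) is continuous and order-preserving, and it maps $[0,1]^N$ into $(0,1]^N$. Its iterates from the all-ones vector therefore decrease to a solution. We analyze the algorithm with an exact solution and do not claim a running-time bound.

**Theorem 7 (Simultaneous guarantee).** Let $c=10^{-4}$. The output of Algorithm 1 satisfies $V^\top V=I$ and
$$
\rho_S(V)\le2^{1-c|S|/N}\qquad\text{for every nonempty }S\subseteq[N].
$$

In particular, the output also obeys the orthogonality constraint of Zhu et al. (2026). Theorems 4, 5 and 7 together give our main conclusion.

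**Corollary 8 (The price).** For all $\delta\in(0,1]$ and $N\ge1$,
$$
2^{1-\delta}\le\gamma(\delta)\le2^{1-c\delta},\qquad 2-O(N^{-1/11})\le\gamma_N\le2^{1-c/N}.
$$
Hence $\gamma(\delta)=2-\Theta(\delta)$ and $\sup_N\gamma_N=2$.

## 5 Consequences for SPREAD

SPREAD minimizes $\ell(V)=-\log\det(I+X^\top X)$ over $\mathcal M$. This objective is not invariant under rescaling, so we return to general $\alpha_i$. A point is *second-order stationary* if its Riemannian gradient vanishes and its Riemannian Hessian is positive semidefinite. Every local minimizer has this property.

**Theorem 9 (Radius thresholds).**

1. If all $\alpha_i\ge1$, every second-order stationary point satisfies $X^\top X\succeq K+\operatorname{diag}(\alpha)$. Hence $\rho_S(V)\le2$ for all nonempty $S$.
2. If all $\alpha_i>1/4$, every second-order stationary point gives every nonempty subset positive volume.
3. For each $a\in(0,1/4)$, there is an instance with all $\alpha_i=a$ on which every global minimizer has $D_{[N]}(V)=0$.

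By Corollary 8, no method can replace the $2$ in part 1 by a smaller universal constant. Under the radius rule of Khanh et al., the hypothesis of part 1 reads $\|h_i\|_2\ge p/C$. Their convergence theorem gives only first-order stationarity, so it does not by itself imply these guarantees.

SPREAD does not achieve the size-dependent improvement of Theorem 7.

**Example 10 (Distortion 2 on half of the batch).** Take $N=2$, unit radii, $h_1=e_1$ and $h_2=Re_1$. As $R\to\infty$, the function $R^{-2}\det(I+X^\top X)$ tends to $2-(e_1^\top v_1)^2$ uniformly on $\mathcal M$. The global minimizers of $\ell$ thus satisfy $e_1^\top v_1\to0$. Hence $D_{\{1\}}(V)\to2$, whereas $D_{\{1\}}^\star=4$.

## 6 Conclusions

When $p\ge2N$, making all subsets diverse costs a factor $2$ per path in squared volume in the worst case. Restricting attention to subsets containing at least a $\delta$ fraction of the batch lowers this price by $\Theta(\delta)$. Local optima of SPREAD meet the universal bound for radii at least $1$, but they can be degenerate for radii below $1/2$. We leave open the exact function $\gamma(\delta)$ and the exact rate at which $\gamma_N$ approaches $2$.

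## A Proofs of Main Results

**Proof of Proposition 3.** Let $n=|S|$, and let $o_1,\dots,o_n$ be orthonormal right singular vectors of $H_S$. For feasible $V$, put $t_j=\|V_So_j\|_2$, so that $\sum_jt_j^2\le n$. Hadamard's inequality gives
$$
D_S(V)\le\prod_j(s_j+t_j)^2.
$$
Put $\sigma=\sigma(s)=s/\sqrt{1+s^2}$. The inequality $\log y\le2\sqrt y-2$, followed by AM–GM, gives
$$
\log\frac{(s+t)^2}{2(1+s^2)}
\le\sqrt2\,\sigma+\sqrt2\,t\sqrt{1-\sigma^2}-2
\le\frac{t^2-1}2-\Big(\sigma-\frac1{\sqrt2}\Big)^2.
$$
The function $\sigma$ is increasing and concave on $[0,\infty)$, and $\sigma(1)=1/\sqrt2$. Therefore
$$
|\sigma(s)-\sigma(1)|\ge(\sigma(2)-\sigma(1))\min\{|s-1|,1\}.
$$
Also $(\sigma(2)-\sigma(1))^2>0.035>1/30$. Summing over $j$ and using $\prod_j(1+s_j^2)=\det(I+K_S)$ proves the claim. ∎

**Proof of Theorem 4.** Put
$$
k=|S_j|=\frac{rN}m,\qquad \beta=\frac{m-r}{m-1}\in(0,1),\qquad s=\beta^{-1/2},\qquad \xi=1+r^{-1/2}.
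$$

*Step 1: Gram matrices.* Let $\partial$ denote contraction with the all-ones vector on the exterior algebra of $\mathbb R^m$. Its adjoint is exterior multiplication by that vector, and
$$
\partial^2=0,\qquad \partial^\top\partial+\partial\partial^\top=mI.
$$
It follows that $(\partial^\top\partial)^2=m\,\partial^\top\partial$. The matrix $H$ is $s\partial$ in degree $r$. Hence $K=s^2m\Pi$, where $\Pi$ is an orthogonal projection with constant diagonal $r/m$. In particular, $H(I-\Pi)=0$.

For a form $\omega$ of degree $r-1$ that does not involve $e_j$, we have
$$
\partial(e_j\wedge\omega)=\omega-e_j\wedge\partial\omega,
$$
and the two terms are orthogonal. Applying the previous paragraph in degree $r-1$ on the other $m-1$ vertices gives
$$
K_{S_j}=s^2\big(I+(m-1)P_j\big)=s^2(Q_j+mP_j). \tag{3}
$$
Here $P_j$ is an orthogonal projection on $\mathbb R^{S_j}$ with constant diagonal $(r-1)/(m-1)=1-\beta$, and $Q_j=I-P_j$. Their ranks are $(1-\beta)k$ and $\beta k$, respectively.

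*Step 2: Steering one star.* Take $V_{S_j}=H_{S_j}Q_j$. By (3), each column has squared norm $s^2\beta=1$. The steered Gram matrix is $s^2(4Q_j+mP_j)$, so
$$
(D^\star_{S_j})^{1/k}\ge(4s^2)^\beta(ms^2)^{1-\beta}. \tag{4}
$$

*Step 3: Averaging over stars.* Extend all matrices indexed by $S_j$ to $N\times N$ matrices by zeros. Equation (3) says that $(I-\Pi)_{S_j}=(1-1/m)Q_j$.

Each path lies in $r$ stars. An off-diagonal entry $\Pi_{xy}$ is nonzero only if $|x\cap y|=r-1$, and such a pair lies in $r-1$ stars. Thus
$$
\sum_j(I-\Pi)_{S_j}=(r-1)(I-\Pi)+(1-r/m)I.
$$
Together with $\sum_j(P_j+Q_j)=rI$, this gives
$$
\sum_jQ_j=r(I-\Pi)+\beta\Pi,\qquad \sum_jP_j=m(1-\beta)\Pi. \tag{5}
$$

*Step 4: An arbitrary steering.* Let $V$ be feasible, and put
$$
a_j=\frac{\|XQ_j\|_F^2}{\beta k},\qquad b_j=\frac{\|XP_j\|_F^2}{(1-\beta)k}.
$$
Apply Hadamard's inequality in an orthonormal basis adapted to $Q_j$ and $P_j$, and then apply AM–GM to each block. This gives $D_{S_j}(V)^{1/k}\le a_j^\beta b_j^{1-\beta}$.

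Since $s\ge1$ and $rN=mk$,
$$
\|X\Pi\|_F\le\|H\|_F+\|V\|_F\le s\sqrt{rN}+\sqrt N\le s\xi\sqrt{mk}.
$$
Also $\|X(I-\Pi)\|_F^2=\|V(I-\Pi)\|_F^2\le N$. By (5),
$$
\frac1m\sum_ja_j\le\frac{rN+\beta s^2\xi^2mk}{m\beta k}\le2s^2\xi^2,
\qquad
\frac1m\sum_jb_j\le ms^2\xi^2.
$$
The function $a^\beta b^{1-\beta}$ is concave and increasing, so some $j$ satisfies
$$
D_{S_j}(V)^{1/k}\le\xi^2(2s^2)^\beta(ms^2)^{1-\beta}.
$$
Comparing with (4) gives $\rho_{S_j}(V)\ge2^\beta/\xi^2$, and $\beta\ge1-r/m$.

For $\delta<1$, take $r=\lceil\delta m\rceil$ and let $m\to\infty$. The case $\delta=1$ follows from $\rho_S\ge1$. ∎

**Proof of Theorem 5.** Join $a,b\in\{0,1\}^m$ when they differ in exactly $d$ coordinates. This graph is $n$-regular and has $2^{m-1}n$ edges.

*Step 1: A splitting identity.* Write $a^T=\prod_{j\in T}a_j$. Define $u(a,b),z(a,b)\in\mathbb R^n$, with coordinates indexed by the $d$-element sets $A\subseteq[m]$, by
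$$
u(a,b)_A=\prod_{j\in A}(b_j-a_j),\qquad
z(a,b)_A=\sum_{T\subseteq A,\ |T|<d/2}(-1)^{|T|}\,b^Ta^{A\setminus T}.
$$
For an edge $ab$, the vector $u(a,b)$ is a signed coordinate vector, located at the set where $a$ and $b$ differ. The $n$ such vectors at a fixed vertex $a$ are therefore orthonormal.

Expand the product and separate the terms according to whether their degree in $b$ is below or above $d/2$. Since $d$ is odd, we obtain
$$
u(a,b)=z(b,a)-z(a,b)=-u(b,a). \tag{6}
$$
Let $g(a,b)=\big(\prod_{j\in T}(a_j+b_j)\big)_{|T|<d/2}\in\mathbb R^q$, which is symmetric in $a$ and $b$. Substituting $b_j=(a_j+b_j)-a_j$ shows that $z(a,b)=C_a\,g(a,b)$ for a matrix $C_a\in\mathbb R^{n\times q}$ that depends only on $a$.

*Step 2: The instance.* For $R>0$, give each edge $ab$ one activation $h_{ab}$. Give each vertex $a$ the $q$ columns of $E_a$ as activations, where
$$
h_{ab}=\begin{pmatrix}R\,g(a,b)\\ z(a,b)+z(b,a)\end{pmatrix},
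\qquad
E_a=\begin{pmatrix}R^2I_q\\ 2R\,C_a\end{pmatrix}.
$$
This uses $2^m(q+n/2)$ paths. Pad the vectors with zeros to any dimension $p\ge2N$, and give any remaining paths arbitrary nonzero activations.

Let $S_a$ consist of the $q$ paths of vertex $a$ and its $n$ edges. Write $\hat u(a,b)=(0,u(a,b),0)\in\mathbb R^p$. By (6),
$$
h_{ab}=R^{-1}E_a\,g(a,b)+\hat u(a,b).
$$

*Step 3: The limiting volumes.* Let $V_a$ hold the steering vectors of the columns of $E_a$. In $X_{S_a}$, subtract $R^{-1}(E_a+V_a)g(a,b)$ from the column of each edge $ab$. These column operations preserve volume. Then divide the $q$ vertex columns by $R^2$.

The vertex columns become the first $q$ coordinate vectors plus $O(1/R)$. The edge columns become $\hat u(a,b)+v_{ab}+O(1/R)$. Both errors are uniform over feasible $V$.

Let $P$ set the first $q$ coordinates to zero, and let $Z_a$ have the $n$ columns $\hat u(a,b)+Pv_{ab}$. Then, uniformly in $V$,
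$$
R^{-4q}D_{S_a}(V)=\det(Z_a^\top Z_a)+O(1/R).
$$

*Step 4: Cancellation.* Choosing $v_{ab}=\hat u(a,b)$ on the edges at $a$ shows that $R^{-4q}D^\star_{S_a}\ge4^n-O(1/R)$.

For any feasible $V$, however, (6) and the parallelogram law give
$$
\sum_a\|Z_a\|_F^2=\sum_{\text{edges }ab}\big(2+2\|Pv_{ab}\|_2^2\big)\le2^m\cdot2n.
$$
Some $a$ thus has $\|Z_a\|_F^2\le2n$, and so $\det(Z_a^\top Z_a)\le2^n$ by AM–GM. Letting $R\to\infty$ proves $\gamma_N\ge2^{n/(n+q)}$.

Finally, for $N\ge16$, take the largest $m\equiv2\pmod4$ with $4^m\le N$, and let $d=m/2$. Since $q+n\le2^m$, the construction fits in $N$ paths. The standard binomial estimates give $n\ge2^m/(m+1)$ and $q\le2^{0.812m}$, because the binary entropy of $1/4$ is below $0.812$. As $2^m>\sqrt N/16$, we get
$$
q/n=O(N^{-0.094}\log N)=O(N^{-1/11}).
$$
The last claim follows. ∎

The proof of Theorem 7 uses two lemmas. For $Y$ with columns in the range of $H$ and $\|Y\|_2\le1/2$, put $V(Y)=Y+F(I-Y^\top Y)^{1/2}$. Then $V(Y)^\top V(Y)=I$, and the steered Gram matrix is $I+K+H^\top Y+Y^\top H$. This matrix is affine in $Y$, so
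$$
\psi_S(Y)=\log D_S(V(Y))-\log\det(I+K_S)
$$
is concave, with $\psi_S(0)=0$.

Fix $S$, and write $n=|S|$ and $\Phi=\Phi_S$. Take a polar decomposition $H_S=QK_S^{1/2}$ with $Q^\top Q=I$.

**Lemma 11 (Second-order bound).** With $J=Q^\top Y_S$,
$$
\psi_S(Y)\ge\operatorname{tr}J-2\|J\|_F^2-\|Y\|_2\,\Phi.
$$

**Proof of Lemma 11.** Work in an orthonormal eigenbasis of $K_S$. Then $\psi_S(Y)=\log\det(I+E)$, where
$$
E_{jl}=\frac{s_jJ_{jl}+s_lJ_{lj}}{\sqrt{(1+s_j^2)(1+s_l^2)}}.
$$
For all $x$, we have $2|\langle H_Sx,Y_Sx\rangle|\le\|Y\|_2\,x^\top(I+K_S)x$. Hence $\|E\|_2\le1/2$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, it follows that
$$
\psi_S(Y)\ge\operatorname{tr}E-\|E\|_F^2.
$$
Cauchy–Schwarz gives $E_{jl}^2\le J_{jl}^2+J_{lj}^2$, so $\|E\|_F^2\le2\|J\|_F^2$. Finally,
$$
E_{jj}=J_{jj}-\frac{(s_j-1)^2}{1+s_j^2}J_{jj}\ge J_{jj}-\|Y\|_2\min\{(s_j-1)^2,1\}.
$$
Summing over $j$ completes the proof. ∎

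**Lemma 12 (One scale).** For $\theta\in(0,1/2]$, let $Y_\theta=\frac{\sqrt\theta}{200}B_\theta HW_\theta$, with $B_\theta$ and $W_\theta$ as in (2). Then $Y_\theta$ has columns in the range of $H$, it satisfies $\|Y_\theta\|_2\le1/400$, and
$$
\psi_S(Y_\theta)\ge-\frac\Phi{60}+\frac{[\theta(n-\theta N)-2\Phi]_+}{1250\sqrt\theta}.
$$

**Proof of Lemma 12.** Drop the subscript $\theta$ from $B$ and $W$. Both matrices lie between $0$ and $I$, and $B$ preserves the range of $H$. Equation (2) gives
$$
w_i\,h_i^\top Bh_i=1-w_i,\qquad \theta B^{1/2}HWH^\top B^{1/2}=I-B. \tag{7}
$$
Taking traces shows that $\operatorname{tr}(I-B)\le\theta N$. Moreover, $BHWH^\top B=(B-B^2)/\theta\preceq I/(4\theta)$. Hence $\|BHW\|_2\le1/(2\sqrt\theta)$, which proves the norm bound.

Clip the singular values of $H_S$ at $2$, and write the resulting matrix as $Q+R$. Then $H_S=Q+R+L$, where
$$
\|R\|_F^2=\Phi,\qquad\|Q+R\|_2\le2,\qquad\operatorname{rank}L\le\Phi.
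$$
In particular, $\|BLW_S\|_2\le\frac1{2\sqrt\theta}+2\le2/\sqrt\theta$. Put
$$
\tilde Q=B^{1/2}QW_S^{1/2},\qquad \tilde R=B^{1/2}RW_S^{1/2},\qquad g=\|\tilde Q\|_F^2.
$$
Note that $\|\tilde R\|_F^2\le\Phi$.

*The gain in terms of $g$.* The matrix $J_0=Q^\top BH_SW_S$ satisfies
$$
\operatorname{tr}J_0=g+\operatorname{tr}(\tilde Q^\top\tilde R)+\operatorname{tr}(Q^\top BLW_S)
\ge\frac g2-\frac\Phi2-\frac{2\Phi}{\sqrt\theta}
\ge\frac g2-\frac{5\Phi}{2\sqrt\theta}
$$
and
$$
\|J_0\|_F^2\le\Big(\sqrt g+\sqrt\Phi+2\sqrt{\Phi/\theta}\Big)^2\le2g+\frac{18\Phi}\theta.
$$
Apply Lemma 11 with $J=\epsilon\sqrt\theta J_0$, where $\epsilon=1/200$. This gives
$$
\psi_S(Y_\theta)\ge\Big(\frac\epsilon2-4\epsilon^2\Big)\sqrt\theta\,g-(3\epsilon+36\epsilon^2)\Phi
\ge\frac{3\sqrt\theta\,g}{1250}-\frac\Phi{60}. \tag{8}
$$

*A lower bound on $g$.* Since $QW_SQ^\top\preceq I$,
$$
\sum_{i\in S}w_i=g+\operatorname{tr}\big((I-B)QW_SQ^\top\big)\le g+\theta N.
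$$
Let $T=B^{1/2}H_SW_S^{1/2}$. By (7), $\|T\|_2^2\le1/\theta$ and $\|T\|_F^2=\sum_{i\in S}(1-w_i)$. The matrix $T-\tilde Q-\tilde R$ has rank at most $\Phi$. Projecting $T$ onto the range of this matrix and onto its orthogonal complement gives
$$
\sum_{i\in S}(1-w_i)\le\frac\Phi\theta+\|\tilde Q+\tilde R\|_F^2\le\frac\Phi\theta+2g+2\Phi.
$$
Add the last two inequalities and use $\theta\le1/2$. We obtain
$$
3\theta g\ge\theta(n-\theta N)-2\Phi.
$$
Since also $g\ge0$, the claim follows from (8). ∎

**Proof of Theorem 7.** The matrix in Algorithm 1 is
$$
Y=\sum_{\theta\in\Theta}\tfrac25\sqrt\theta\,Y_\theta.
$$
The coefficients sum to less than $\frac25(\sqrt2-1)^{-1}<1$. Thus $Y$ is a convex combination of $0$ and the $Y_\theta$. In particular, $\|Y\|_2\le1/400$, and the output $V=V(Y)$ satisfies $V^\top V=I$.

Given $S$, choose $\theta\in\Theta$ with $n/(3N)\le\theta\le2n/(3N)$. Then $\theta(n-\theta N)\ge2n^2/(9N)$. Use the concavity of $\psi_S$ and Lemma 12, keeping the positive-part term only at this scale:
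$$
\psi_S(Y)\ge-\frac\Phi{60}+\frac1{3125}\Big(\frac{2n^2}{9N}-2\Phi\Big)\ge-\frac\Phi{30}+\frac{2n^2}{28125\,N}.
$$
Proposition 3 now yields
$$
\log\rho_S(V)\le\log2-\frac{2n}{28125\,N}.
$$
Since $2/28125>10^{-4}\log2$, the theorem follows. ∎

**Proof of Theorem 9.** *Parts 1 and 2.* Let $V$ be second-order stationary, and put $M=I+X^\top X$. The Euclidean gradient of $\ell$ is $-2XM^{-1}$. Stationarity therefore means that $XM^{-1}=V\Lambda$ for a diagonal matrix $\Lambda$. In particular, the range of $X$ lies in the range of $V$.

Since $p>N$, there is a unit vector $u$ with $u^\top V=0$, and then $u^\top X=0$. For every $z\in\mathbb R^N$, the matrix $uz^\top$ is tangent to $\mathcal M$. On tangent vectors, the Riemannian Hessian form equals the Euclidean Hessian form of $\ell(V)+\sum_i\Lambda_{ii}\|v_i\|_2^2$. Its value at $uz^\top$ is $2z^\top(\Lambda-M^{-1})z$. Hence $\Lambda\succeq M^{-1}\succ0$.

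Write $T=\Lambda^{-1}=\operatorname{diag}(t_i)$. Then $V=XM^{-1}T$ and $H=X(I-M^{-1}T)$. Using $X^\top X\preceq M$ and $M^{-1}\preceq T^{-1}$, we get
$$
K\preceq(I-TM^{-1})M(I-M^{-1}T)=M-2T+TM^{-1}T\preceq M-T.
$$
That is,
$$
X^\top X\succeq K+T-I. \tag{9}
$$
Let $\mu_i=(M^{-1})_{ii}$, so that $\mu_i\le1/t_i$. Since $(M^{-2})_{ii}\ge\mu_i^2$,
$$
\alpha_i=t_i^2\,(M^{-1}-M^{-2})_{ii}\le t_i^2\mu_i(1-\mu_i)\le t_i^2/4. \tag{10}
$$
If all $\alpha_i>1/4$, then $T\succ I$, and (9) proves part 2.

If $\alpha_i\ge1$, then $t_i\ge2$, so $\mu_i\le1/t_i\le1/2$. The function $\mu(1-\mu)$ increases on $[0,1/2]$, so (10) gives $\alpha_i\le t_i-1$. Thus (9) implies $X^\top X\succeq K+\operatorname{diag}(\alpha)$. The right side is the Gram matrix under the orthogonal steering $F\operatorname{diag}(\alpha)^{1/2}$, whose distortion is at most $2$. This proves part 1.

*Part 3.* Choose $N\ge2$ so large that $\tau=\sqrt{aN/(N-1)}\le1/2$. Let $P=I-\mathbf 1\mathbf 1^\top/N$, and let $\hat P$ be $P$ padded with zero rows. Set $H=(1-\tau)\hat P$. The steering $V=\tau\hat P$ lies in $\mathcal M$ and gives $X^\top X=P$.

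Now let $V$ be any feasible steering. Since $\|V\|_F^2\le(N-1)\tau^2$, we can write $\|VP\|_F=y\sqrt{N-1}$ with $0\le y\le\tau$. Using $(I+P)^{-1}=P/2+(I-P)$, we find
$$
\operatorname{tr}\big((I+P)^{-1}X^\top X\big)\le(N-1)\Big[\tfrac12(1-\tau+y)^2+\tau^2-y^2\Big]\le\frac{N-1}2.
$$
The last step holds because the bracket has derivative $1-\tau-y\ge0$ in $y$ and equals $1/2$ at $y=\tau$. The right side equals $\operatorname{tr}((I+P)^{-1}P)$.

Strict concavity of $\log\det$ now gives $\log\det(I+X^\top X)\le\log\det(I+P)$, with equality only if $X^\top X=P$. Every global minimizer of $\ell$ therefore has the singular Gram matrix $P$, so $D_{[N]}(V)=0$. ∎
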